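\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\pk}[1]{\langle #1\rangle}

\begin{document}
\title{On Threshold Models over Networks with Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider synchronous binary threshold dynamics over an undirected
network of $n$ players, with arbitrary thresholds and an arbitrary
initial configuration. The dynamics are known to reach a cycle of length
at most two in $O(n^2)$ steps, and more precisely in time linear in the
number of nodes and edges. We ask how this time depends on the community
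structure of the network, and obtain two sets of results.

We first prove that convergence takes at most $2n+1+D(G)$ steps, where
$D(G)$ is a cut-norm distance from the network to a disjoint union of
rank-one communities. The number and sizes of the communities are
unrestricted. This gives linear time over block graphs, line graphs of
planar graphs, and all graphs within $O(n)$ edge changes of a disjoint
union of cliques. It also gives time $O(n^{3/2})$ over almost all graphs.
We then show that densely linked communities behave differently, even if
there are only boundedly many. For every $\varepsilon>0$ there is a fixed
graph whose blow-ups, with suitable thresholds and initial
configurations, need $n^{2-\varepsilon}$ steps.
\end{abstract}

\section{Introduction}

People tend to adopt a behavior when enough of their contacts have
adopted it, and to drop it when that support disappears. The threshold
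model of Granovetter \cite{Gr} describes this tendency in a single,
well-mixed population. There, the number of adopters moves in one
direction only, and the process settles in linear time. A social network
is more often made of several groups, each roughly well mixed, with ties
between them. It is natural to ask how much of the single-population
picture survives.

Adam, Dahleh and Ozdaglar \cite{ADO} study the model over an arbitrary
finite undirected graph. They show that every trajectory enters a cycle of
length at most two within $cn^2$ steps, and within $n$ steps over trees
and even cycles. They conjecture that $2n$ steps always suffice. This
conjecture is false: Frischknecht, Keller and Wattenhofer \cite{FKW}
construct graphs over which the majority rule needs $\Omega(n^2/\log^2n)$
steps. A bound that is much better than quadratic must therefore depend on
the structure of the network. We give two sets of results on this
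dependence.

We first show that the conjectured bound holds up to an additive
correction. For every graph, all thresholds and every initial
configuration, the convergence time is at most $2n+1+D(G)$. To compute
$D(G)$, we divide the network into communities in the best possible way.
We pay for the edges between communities, and for the deviation of each
community from a nonnegative rank-one matrix. Edges that are spread evenly
inside a community are free. The bound is thus linear over many graphs
with $\Theta(n^2)$ edges, and it requires no global expansion. The proof
compares the trajectory with an auxiliary fractional configuration, built
from the order in which the players act for the last time.

We then turn to communities that are densely linked to one another. We
take the simplest such networks, in which the players fall into a fixed
number of classes and adjacency depends only on the classes. This is
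Granovetter's model with several populations. We show that for every
$\varepsilon>0$, some fixed pattern of classes admits convergence time
$n^{2-\varepsilon}$. Hence no exponent below $2$ holds for all fixed
patterns. The pattern does not change as $n$ grows, and the long transient
is encoded in the thresholds.

The period-two property is due to Goles and Olivos \cite{GO}. The energy
method bounds the convergence time by $O(n+|E|)$ \cite{GFP,PT}. To our
knowledge this is the best published order for general graphs and
thresholds. Since $D(G)\le 2|E|$, our bound contains it. More is known for
the majority rule. Benjamini, Zakharov and Zhukovskii \cite{BZZ} determine
the worst case over each tree with odd degrees. The closest work to ours is
that of Kaaser, Mallmann-Trenn and Natale \cite{KMN}, who show that nodes
with identical neighborhoods may be merged before counting edges. In
particular, the majority rule converges in \emph{bounded} time when the
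number of classes is fixed. Our second result shows that heterogeneous
thresholds turn this constant into an almost quadratic function. Fast
convergence over expanders and random graphs is studied in
\cite{MNT,BCOTT,GS}, for the majority rule and random or biased initial
configurations.

We borrow several tools. The energy function is that of \cite{GFP}. The
bipartite-expansion and the removal of negative weights by complemented
copies appear in \cite{ADO}. Counters with symmetric, exponentially growing
weights are well known (see e.g.\ \cite{KPW}), and the repeated resetting
of a slow subnetwork drives the lower bounds in \cite{FKW,PW}. Our
contribution to the lower bound is a way of running all levels of a counter
on boundedly many populations. It lets distant scales share a coordinate,
as in the proof of Assouad's embedding theorem \cite{As}.

Section 2 sets up the model. Section 3 recalls the limiting behavior and
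states the results. Sections 4 and 5 prove the upper and the lower bound,
and may be read independently. Section 6 concludes.

\section{Model}

We define the dynamics first, and then the two notions of community
structure.

\subsection{The Threshold Dynamics}

Let $G$ be an undirected graph on $n$ players, with edge set $E$ and
adjacency matrix $A$. Each player $i$ has an integer threshold $k_i$, and
plays either $1$ (black) or $0$ (white). From an initial configuration
$x_0\in\{0,1\}^n$, all players update simultaneously:
\[
 x_{t+1}(i)=1 \quad\text{if and only if}\quad (Ax_t)_i\ge k_i .
\]
For positive thresholds, these are the best-response dynamics of the
networked coordination game in \cite{ADO}.

Player $i$ \emph{switches at step} $t\ge1$ if $x_{t+1}(i)\ne x_{t-1}(i)$.
The \emph{convergence time} $\delta$ is the least $t$ with $x_{t+2}=x_t$.
Thus switches occur at each of the steps $1,\dots,\delta$, and at no later
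step. We write $\delta(G)$ for the maximum of $\delta$ over all thresholds
and initial configurations.

\subsection{Communities and Classes}

For a real matrix $M$, let $\|M\|$ be the maximum of $y^\top Mz$ over all
vectors $y,z$ with entries in $[-1,1]$. This is within a factor $4$ of the
cut norm \cite{FK}. The \emph{discrepancy} of $M$ is
\[
 \disc(M)=\min_{u,v\ge0}\|M-vu^\top\|.
\]
A matrix with no rows or no columns has discrepancy $0$.

The \emph{bipartite-expansion} of $G$ has node set $V=P\cup Q$, where $P$
and $Q$ are two copies of the set of players. The edge between $i\in P$
and $j\in Q$ has weight $A_{ij}$.

\begin{definition}
Partition $V$ into sets $V_1,V_2,\dots$, called communities. Let $M_b$ be
the submatrix of $A$ with rows $Q\cap V_b$ and columns $P\cap V_b$. Let
$X$ be the total weight of the edges of the expansion that join different
communities. We define $D(G)$ as the minimum, over all partitions, of
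\[
 \sum_b\disc(M_b)+2X .
\]
\end{definition}

Taking one community and $u=0$ gives $D(G)\le2|E|$. A partition of the
players themselves, with $h$ edges between its parts, induces a partition
of $V$ with $X=2h$.

\begin{definition}
For a graph $H$, the blow-up $H[N]$ has a class of $N$ players for each
node of $H$. Two players are adjacent if and only if their classes are
adjacent in $H$.
\end{definition}

\section{Description of the Dynamics}

\subsection{The Limiting Behavior}

We record two consecutive configurations in one vector
$y_t\in\{0,1\}^V$. For even $t$, it equals $x_t$ on $P$ and $x_{t+1}$ on
$Q$. For odd $t$, it equals $x_{t+1}$ on $P$ and $x_t$ on $Q$. Step $t$
turns $y_{t-1}$ into $y_t$ by applying the threshold rule on $P$ if $t$ is
odd, and on $Q$ if $t$ is even. Switches are then exactly the changes of
coordinates of $y_t$.

For $w\in[0,1]^V$, define the \emph{margin} of node $i$ and the
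\emph{energy} by
\[
 \mu_i(w)=\sum_{j}A_{ij}w_j-k_i+\tfrac12,\qquad
 \Psi(w)=\sum_{i\in V}(k_i-\tfrac12)w_i-w_Q^\top Aw_P ,
\]
where $j$ ranges over the side opposite to $i$. Expanding the product
gives
\begin{equation}\label{expand}
 \Psi(w)-\Psi(w+z)=\sum_{i\in V}z_i\mu_i(w)+z_Q^\top Az_P .
\end{equation}
The \emph{cost} of a switch of $i$ at step $t$ is $|\mu_i(y_{t-1})|$, which
is at least $1/2$. A step changes one side only, and each switch follows
the sign of its margin. By (\ref{expand}), a step lowers the energy by the
total cost of its switches. Hence $y_t$ is eventually equal to a constant
$y_\infty$, which is the period-two property, and
\begin{equation}\label{total}
 \Psi(y_0)-\Psi(y_\infty)=\text{the total cost of all switches}.
\end{equation}

\subsection{An Overview of the Results}

The classical argument bounds the left side of (\ref{total}) by the range
of $\Psi$. Our first theorem counts switches without paying for this whole
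range.

\begin{theorem}\label{upper}
For every graph $G$ on $n$ players,
\[
 \delta(G)\le 2n+1+D(G).
\]
Moreover, every trajectory contains at most $3n+2D(G)$ switches. Both
bounds also hold when $A$ is any symmetric matrix of nonnegative integers.
\end{theorem}

Our second theorem concerns a bounded number of densely linked classes.

\begin{theorem}\label{lower}
For every $\varepsilon>0$ there is a connected bipartite graph $H$ such
that, for all sufficiently large $N$,
\[
 \delta(H[N])\ge n^{2-\varepsilon},\qquad\text{where } n=N|V(H)|.
\]
The thresholds achieving this bound may be taken to be positive.
\end{theorem}

The adjacency matrix of $H[N]$ has rank at most $|V(H)|$.
Theorem~\ref{upper} therefore fails, by a factor of order
$n^{1-\varepsilon}$, if rank one is replaced by a sufficiently large
constant rank in the definition of discrepancy.

\section{On Weakly Linked Communities}

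We fix a trajectory and a partition of $V$. A switch is \emph{initial} if
it occurs at step $1$. It is \emph{final} if it is the last switch of its
node of $V$. It is \emph{transient} if it is neither. Initial and final
switches are few, although their total cost may be quadratic. We show that
they account for nearly all of the drop in (\ref{total}), which leaves
little for the transient switches.

\subsection{Transient Switches}

\begin{lemma}\label{count}
If there are $\tau$ transient switches, then there are at most $3n+\tau$
switches in all, and $\delta\le2n+1+\tau/2$.
\end{lemma}

\begin{proof}
There are at most $n$ initial and $2n$ final switches. Suppose that step
$t$ contains exactly one switch, say to black, so that
$x_{t+1}\ge x_{t-1}$. Since $A\ge0$, the update rule preserves order, and
$x_{s+1}\ge x_{s-1}$ for all $s\ge t$. The switch is therefore final. The
same holds for a switch to white. Each of the steps $2,\dots,\delta$ thus
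contains a final switch or at least two transient switches.
\end{proof}

\subsection{Truncations}

We order $V$ by the step of the final switch. Nodes that never switch come
first, and ties are broken arbitrarily.

\begin{definition}
Let $w\in[0,1]^{V_b}$ agree with $y_\infty$ on the nodes that never switch.
We call $w$ a lower truncation if there is a pivot $p\in V_b$ such that
\[
 w_j=y_\infty(j)\ \text{ for $j$ before $p$},\qquad
 w_p\le y_\infty(p),\qquad w_j=0\ \text{ for $j$ after $p$}.
\]
An upper truncation is defined in the same way, with
$w_p\ge y_\infty(p)$ and $w_j=1$ for $j$ after $p$.
\end{definition}

Truncations have two useful properties. The first is that they can match
any weighted count of the initial configuration.

\begin{lemma}\label{match}
For every nonnegative $u\in\R^{V_b}$, there is a truncation $w$ on $V_b$
with $\sum_{i\in V_b}u_i(w_i-y_0(i))=0$.
\end{lemma}

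\begin{proof}
Start from $y_\infty$ restricted to $V_b$. Take the nodes that switch at
least once, from last to first, and lower each coordinate continuously to
$0$. This traces a path of lower truncations. Its endpoint is at most $y_0$
in every coordinate, since $y_\infty$ and $y_0$ agree on the nodes that
never switch. Raising the same coordinates to $1$ instead traces a path of
upper truncations, whose endpoint is at least $y_0$. The two paths meet at
$y_\infty$, and the intermediate value theorem applies along their union.
\end{proof}

The second property is that final switches pay for the descent from a
truncation to the limit. Let $c_i$ be the cost of the final switch of $i$,
with $c_i=0$ if $i$ never switches.

\begin{lemma}\label{final}
If $w\in[0,1]^V$ is a lower or an upper truncation on each community, then
\[
 \Psi(w)-\Psi(y_\infty)\le\sum_{i\in V}|y_\infty(i)-w_i|\,c_i+X .
\]
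\end{lemma}

\begin{proof}
Change the coordinates from $w_i$ to $y_\infty(i)$ one at a time, following
the order on $V$. Consider a node $i$ with $\zeta=y_\infty(i)-w_i\ne0$. Let
$w'$ be the vector just before its turn, and let $t$ be the step of its
final switch. That switch has the sign of $\zeta$, so
$\zeta\mu_i(y_{t-1})=|\zeta|c_i$. By (\ref{expand}), changing coordinate
$i$ lowers the energy by
\[
 \zeta\mu_i(w')=|\zeta|c_i+\sum_jA_{ij}\,\zeta\,\bigl(w'_j-y_{t-1}(j)\bigr),
\]
where $j$ ranges over the opposite side. There are three kinds of terms.

If $j$ comes before $i$, then $j$ does not switch after step $t$. It does
not switch at step $t$ either, as it lies on the other side. Hence
$w'_j=y_\infty(j)=y_{t-1}(j)$, and the term vanishes.

Suppose that $j$ comes after $i$ in the same community. As $\zeta\ne0$,
node $i$ is not before the pivot, so $j$ is after it. For a lower
truncation, $\zeta>0$ and $w'_j=0$. For an upper truncation, $\zeta<0$ and
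$w'_j=1$. In both cases the term is at most $0$.

If $j$ comes after $i$ in another community, the term is at most $A_{ij}$.
Each edge between communities arises in this way at most once. Summing over
$i$ proves the lemma.
\end{proof}

\subsection{General Graphs}

\begin{proposition}\label{key}
Let $w$ be as in Lemma~\ref{final}, and let $z=w-y_0$. Then
\[
 \tau/2\le z_Q^\top Az_P+X .
\]
\end{proposition}

\begin{proof}
Let $c_i^0$ be the cost of the initial switch of $i$, with $c_i^0=0$ if
there is none. A node without an initial switch has $y_0(i)=1$ exactly when
$\mu_i(y_0)>0$. On $Q$ this holds because $x_1$ is the update of $x_0$, and
on $P$ because the node is updated at step $1$ and does not change. Such a
node satisfies $z_i\mu_i(y_0)\le0$. By (\ref{expand}),
\[
 \Psi(y_0)-\Psi(w)\le\sum_i|w_i-y_0(i)|\,c_i^0+z_Q^\top Az_P .
\]
We add Lemma~\ref{final} and use (\ref{total}). The total cost of all
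switches is then at most
\[
 \sum_i|w_i-y_0(i)|\,c_i^0+\sum_i|y_\infty(i)-w_i|\,c_i+z_Q^\top Az_P+X .
\]
Each initial or final switch has total coefficient at most $1$ in the two
sums. Indeed, if a switch of $i$ is both initial and final, then
$\{y_0(i),y_\infty(i)\}=\{0,1\}$, and its two coefficients add up to $1$.
The transient switches thus cost at most $z_Q^\top Az_P+X$ in total, and
each costs at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Take a partition attaining $D(G)$, and vectors $u_b,v_b\ge0$ attaining
$\disc(M_b)$. Apply Lemma~\ref{match} in each community, with $u_b$
extended by zero to $Q\cap V_b$. Let $w$ be the resulting vector and
$z=w-y_0$. Write $z_b$ and $z_b'$ for the restrictions of $z$ to
$P\cap V_b$ and $Q\cap V_b$. Then $u_b^\top z_b=0$, and all entries of $z$
lie in $[-1,1]$. Therefore
\[
 z_Q^\top Az_P\le X+\sum_b (z_b')^\top(M_b-v_bu_b^\top)z_b
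 \le X+\sum_b\disc(M_b).
\]
Proposition~\ref{key} gives $\tau\le2D(G)$, and Lemma~\ref{count} gives
both bounds. We only used that $A$ is a symmetric matrix of nonnegative
integers.
\end{proof}

Both $n$ and $D(G)$ are needed in the bound. Over a path, a cascade from
one end takes $n$ steps. For the other term, take a network of size $s$
from \cite{FKW}, and add leaves that stay white until there are $n$
players. Then $D(G)=O(s^2+n)$ and $\delta(G)=\Omega(s^2/\log^2s)$. As a
function of $n$ and an upper bound on $D(G)$, Theorem~\ref{upper} is thus
optimal to within a factor $O(\log^2n)$.

\subsection{Linear Time over Dense Graphs}

A \emph{block graph} is a connected graph whose blocks (biconnected
components) are cliques. Trees and complete graphs are both block graphs.

\begin{corollary}
If $G$ is obtained from a disjoint union of cliques and complete bipartite
graphs by adding or deleting at most $h$ edges, then
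$\delta(G)\le3n+1+4h$. In particular, $\delta(G)\le7n$ for block graphs,
and $\delta(G)\le27n+1$ for line graphs of simple planar graphs.
\end{corollary}

\begin{proof}
For a clique, let its two copies form a community. For a complete bipartite
graph, form two communities, each consisting of one part in $P$ and the
other part in $Q$. Compare each $M_b$ with the all-ones matrix. Before the
edge changes, only the diagonals of the cliques contribute, for a total of
at most $n$. An edge change alters two entries, each of which adds at most
$2$. Hence $D(G)\le n+4h$.

Root a block graph at any node. In each block, delete the edges at the node
closest to the root. This deletes $n-1$ edges and leaves disjoint cliques.

Now let $G$ be the line graph of a planar graph with $n$ edges and degrees
$d_u$. Assign each of these edges to an endpoint of larger degree, breaking
ties arbitrarily. The edges assigned to one node form a clique of $G$. If
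two edges meet at $u$ and lie in different cliques, then one of them is not
assigned to $u$. So at most $\sum_{uv}\min(d_u,d_v)$ edges of $G$ join
different cliques. Chiba and Nishizeki \cite{CN} show that this sum is at
most $2an$ for a graph with $n$ edges that is a union of $a$ forests. For
planar graphs we may take $a=3$.
\end{proof}

The communities need not be close to cliques. It is enough that their edges
are spread evenly.

\begin{corollary}
Partition the players into any number of groups, and give each player a
weight $\omega_i\in[0,1]$. Join players $i,j$ of the same group
independently with probability $\omega_i\omega_j$, and let $\bar e$ be the
expected number of such edges. With probability at least $1-(2/e)^{2n}$,
for every $h$ and every graph $G$ obtained by adding $h$ edges between
groups,
\[
 \delta(G)\le4\sqrt{n\bar e}+4h+7n .
\]
In particular, $\delta(G)\le2n^{3/2}+7n$ for almost all graphs on $n$
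players.
\end{corollary}

\begin{proof}
Use the groups as communities, and compare each with the matrix
$(\omega_i\omega_j)$. The diagonals contribute at most $n$. The rest is at
most the maximum, over $y,z\in\{\pm1\}^n$, of
\[
 \sum(A_{ij}-\omega_i\omega_j)(y_iz_j+y_jz_i),
\]
summed over pairs $i<j$ in a common group. The terms are independent,
centered and bounded by $2$, with total variance at most $4\bar e$. By
Bernstein's inequality, the sum exceeds $4\sqrt{n\bar e}+8n/3$ with
probability at most $e^{-2n}$. A union bound over the $4^n$ choices gives
$D(G)\le4\sqrt{n\bar e}+11n/3+4h$. For the last claim, take one group and
$\omega_i=1/\sqrt2$.
\end{proof}

\section{On a Fixed Number of Classes}

We prove Theorem~\ref{lower} in three stages. We first show that blow-ups
can carry out any monotone recursion with a symmetric rational matrix. We
next describe a counter with $L$ levels. We then simulate the counter by a
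recursion whose matrix does not depend on $L$. Each level will multiply the
number of players by $\rho$ and the running time by at least $\rho^2/36$.

\subsection{From Populations to Graphs}

\begin{lemma}\label{realize}
For every symmetric rational $d\times d$ matrix $W$, there is a connected
bipartite graph $H$ with the following property. Let
$F_1,\dots,F_d:\R\to\Z$ be nondecreasing. Let
$\xi(0),\dots,\xi(T)\in\Z^d$ satisfy
\[
 \xi_i(t+1)=F_i\bigl((W\xi(t))_i\bigr),
\]
with all $|\xi_i(t)|$ at most a positive integer $S$. Then, for every
$N\ge2S$, there are positive thresholds and an initial configuration on
$H[N]$ such that $\xi(t)$ is a fixed function of $x_t$ for all $t\le T$.
\end{lemma}

\begin{proof}
After rescaling $W$ and the arguments of the $F_i$, we may assume that $W$
has integer entries. Let $q$ be a positive integer with all
$|W_{ii'}|\le q$. Take nodes $(i,\sigma,a,b)$ with $1\le i\le d$,
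$\sigma\in\{\pm1\}$, $a\in\Z/q\Z$ and $b\in\{0,1\}$. Join $(i,\sigma,a,b)$
to $(i',\sigma',a',b')$ when
\[
 b\ne b',\qquad \sigma\sigma'W_{ii'}>0,\qquad
 a+a'\in\{0,\dots,|W_{ii'}|-1\}\pmod q .
\]
This relation is symmetric. The node $(i,\sigma,a,b)$ has exactly
$|W_{ii'}|$ neighbors with first coordinate $i'$.

We encode $\xi$ by making exactly $S+\sigma\xi_i$ players black in class
$(i,\sigma,a,b)$. Put $\nu_i=S\sum_{i'}|W_{ii'}|$. A player of that class
then has $\nu=\nu_i+\sigma(W\xi)_i$ black neighbors. The number of black
players that the class should have next is
\[
 S+\sigma F_i\bigl(\sigma(\nu-\nu_i)\bigr),
\]
which is nondecreasing in $\nu$. Give the $p$-th player of the class, as
its threshold, the least integer $\nu\ge0$ at which this function is at
least $p$. If there is none, give it a threshold above its degree. By
induction, $x_t$ encodes $\xi(t)$ for all $t\le T$.

Finally, add one node to each side, joined to all nodes of the other side,
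including the other new node. The graph $H$ is now connected. The new
players start black with threshold $1$, and so stay black. We add $N$ to
all other thresholds.
\end{proof}

\subsection{A Counter}

Fix an integer $g\ge2$, and put
\[
 \rho=6g,\qquad C=g^2,\qquad m=3C,\qquad \kappa=\rho^{-4}.
\]
Note that $\rho^2=12m$. Let $L\ge2$. An \emph{array} is a family
$s=(s_\ell)_{\ell\in\Z}$ of vectors in $[0,1]^m$, with $s_\ell=0$ unless
$1\le\ell\le L$. We call $\ell$ the \emph{level}. A position
$i\in\{1,\dots,m\}$ is an \emph{opener}, a \emph{waiter} or a
\emph{closer} according as $i\equiv1$, $2$ or $0\pmod3$. An opener starts
the level below, a waiter waits for it to finish, and a closer resets it.

Define $m\times m$ matrices $U$ and $Z$ as follows. We set $U_{ii'}=1$ if
$|i-i'|\le1$, and $U_{ii'}=0$ otherwise. We set $Z_{ii'}=3$ if $i'$ is an
opener, and $Z_{ii'}=-3$ if $i'$ is a closer. If $i'$ is a waiter, we set
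$Z_{mi'}=\rho^{-2}$, and $Z_{ii'}=0$ for $i<m$. The \emph{field} of an
array is
\[
 f_\ell(s)=Us_\ell+Zs_{\ell+1}+\rho^{-2}Z^\top s_{\ell-1}.
\]
It vanishes unless $0\le\ell\le L+1$. Its entries have absolute value at
most $\rho^2$, and those of its last term at most $1/4$.

The thresholds $\theta_{\ell,i}$ are $5/2$ for $i=1$, $4+\kappa$ for
waiters, and $7/2$ for all other positions. We make three exceptions. At
level $1$, waiters have threshold $7/2$. At level $L$, all thresholds are
lowered by $3$. Outside levels $1,\dots,L$, all thresholds are $+\infty$.
The counter starts from $s(0)=0$, and $s_{\ell,i}(t+1)$ is $1$ if
$f_{\ell,i}(s(t))\ge\theta_{\ell,i}$ and $0$ otherwise.

An empty level resets the level below it, whatever that level contains.
Indeed, $(Us_\ell)_1\le2$ and $(Us_\ell)_i\le3$, so every array satisfies
\begin{equation}\label{reset}
 f_{\ell,i}(s)\le\theta_{\ell,i}-\tfrac14
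 \qquad\text{whenever } \ell<L \text{ and } s_{\ell+1}=0 .
\end{equation}

\begin{lemma}\label{counter}
The first time $T$ with $s_{L,m}(T)=1$ is finite, and $T\ge3C^L$. All
fields $f_{\ell,i}(s(t))$ lie in $\Lambda=\kappa\Z\cap[-7,7]$. Moreover,
there are levels $j(0),\dots,j(T)\in\{1,\dots,L\}$ such that, for $t<T$:
\begin{enumerate}
\item $s_\ell(t+1)=s_\ell(t)$ for $\ell>j(t)$;
\item $s_\ell(t)=0$ for $\ell<j(t)-2$;
\item $j(t+1)\ge j(t)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that each $s_\ell$ consists of $p_\ell$ ones followed by zeros.
Congruences in this proof are modulo $3$. The term $Zs_{\ell+1}$
contributes $3$ to every position if $p_{\ell+1}\not\equiv0$, and $0$
otherwise, plus an amount in $[0,1/36]$ at position $m$. The level below
contributes an amount in $[0,1/4]$ to openers and in $[-1/4,0]$ to closers.
It contributes $\kappa$ to waiters if $p_{\ell-1}=m$, and $0$ otherwise. In
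particular, the fields lie in $\Lambda$.

Call level $\ell$ \emph{enabled} if $\ell=L$ or $p_{\ell+1}\not\equiv0$.
Comparing these fields with the thresholds gives the following rules for
$1\le\ell\le L$.
\begin{itemize}
\item If level $\ell$ is not enabled, then $p_\ell$ becomes $0$.
\item If it is enabled, $\ell>1$, $p_\ell\equiv1$ and $p_{\ell-1}<m$, then
$p_\ell$ does not change.
\item In all other cases, $p_\ell$ becomes $\min(p_\ell+1,m)$.
\end{itemize}
So the assumed form of the vectors $s_\ell$ persists.

We claim that before time $T$ there is always a level $j$, the
\emph{head}, such that $p_\ell\equiv1$ for $j<\ell\le L$ and one of the
following holds. The lists are cut off after level $1$.
\begin{itemize}
\item[(a)] $p_j\equiv0$, $p_j<m$, and $(p_{j-1},p_{j-2},\dots)$ is
$(0,0,\dots)$ or $(m,0,\dots)$.
\item[(b)] $p_j\equiv1$, and $(p_{j-1},p_{j-2},\dots)=(m,m,0,\dots)$.
\item[(c)] $p_j\equiv2$, and $(p_{j-1},p_{j-2},\dots)=(m,0,\dots)$.
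\end{itemize}
Initially (a) holds with $j=L$. In every case, the next step leaves the
levels above $j$ unchanged and increases $p_j$ by one. From (a), all lower
levels become empty. We reach (a) with head $j-1$ if $j>1$, and (b) with
head $1$ otherwise. From (b) we reach (c) with the same head. From (c) we
reach (a) with the same head, unless $p_j$ becomes $m$. In that case we
reach (b) with head $j+1$ if $j<L$, and time $T$ if $j=L$. Taking $j(t)$ to
be the head, and $j(T)=L$, gives the three properties.

These transitions also show that a run of level $j$ from $0$ to $m$
consists of $3C$ steps with head $j$ and, if $j>1$, of $C$ runs of level
$j-1$. Hence $T$ is finite and at least $3C^L$.
\end{proof}

\subsection{Packing the Levels}

Levels that are congruent modulo a constant $r$ will share their
populations. Put $\beta=m+3$ and $\gamma=\kappa/(32\beta^2\rho^6)$. Choose
$r\ge3$ so large that
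\begin{equation}\label{rlarge}
 8+1/\gamma<\kappa\rho^r/2\qquad\text{and}\qquad 2\rho^{2-r}<\kappa/4 .
\end{equation}
None of these constants depends on $L$.

For a finitely supported family $s=(s_\ell)$ of vectors in $\R^m$, define
$\pk{s}\in(\R^m)^{\Z/r\Z}$ by
\[
 \pk{s}_c=\sum_{\ell\equiv c\ (\mathrm{mod}\ r)}\rho^\ell s_\ell .
\]
Let $B$ be the $rm\times rm$ matrix given by
\[
 (Bv)_c=Uv_c+\rho^{-1}Zv_{c+1}+\rho^{-1}Z^\top v_{c-1}.
\]
It is symmetric and rational, and $|Bv|\le\beta|v|$, where $|\cdot|$
denotes the maximum norm. Comparing the coefficients of $\rho^\ell$ gives
\begin{equation}\label{packed}
 B\pk{s}=\pk{f(s)}\qquad\text{for every array } s.
\end{equation}

One multiplication by $B$ thus computes the fields of all levels at once.
It remains to apply the thresholds to each ``digit'' of the result. This
operation is not monotone, but it can be carried out by a function that
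never decreases faster than $\gamma$. Put
\[
 \psi_{\ell,i}(u)=
 \begin{cases}
 0 & \text{if } u<\theta_{\ell,i}-\kappa/2,\\
 \min\bigl\{1,\max\{0,\,1-\gamma(u-8)\}\bigr\} & \text{otherwise}.
 \end{cases}
\]
Set $\Phi_{\ell,i}=0$ for $\ell<0$, and for $\ell\ge0$ define
\begin{equation}\label{Phi}
 \Phi_{\ell,i}(z)=\rho^\ell\psi_{\ell,i}(z/\rho^\ell)
 +\sum_{a\in\Lambda}\Phi_{\ell-r,i}(z-a\rho^\ell).
\end{equation}

\begin{lemma}\label{reader}
The function $\Phi_{\ell,i}(z)+\gamma z$ is nondecreasing. The term of
index $a$ in (\ref{Phi}) vanishes unless
$|z-a\rho^\ell|<\kappa\rho^\ell/2$. If this inequality holds, then
$\psi_{\ell,i}(z/\rho^\ell)$ is $1$ when $a\ge\theta_{\ell,i}$, and $0$
otherwise.
\end{lemma}

\begin{proof}
We show by induction that $\Phi_{\ell,i}$ vanishes for
$|z|>(8+1/\gamma)\rho^\ell$, and that it is piecewise linear, with slopes
in $\{0,-\gamma\}$ and upward jumps only. By (\ref{rlarge}) and the
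induction hypothesis, the term of index $a$ is supported in the stated
interval. These intervals are disjoint and lie in
$(-8\rho^\ell,8\rho^\ell)$. There, the first term of (\ref{Phi}) is
constant apart from at most one upward jump. Elsewhere only the first term
is present. This completes the induction, and proves the first two claims.
The last claim holds because $a$ and all finite thresholds lie in
$\kappa\Z$.
\end{proof}

Let $\Phi$ act on coordinate $(c,i)$ by $\Phi_{\ell,i}$, where $\ell$ is
the largest integer with $\ell\le L+1$ and $\ell\equiv c\pmod r$. To
evaluate (\ref{Phi}), we record the value of $\psi_{\ell,i}$ and continue
in the one interval of Lemma~\ref{reader} that contains $z$. If there is no
such interval, we record zeros at all remaining levels. This writes
$\Phi(\eta)=\pk{\tilde s}$ for an array $\tilde s$, which we call the
\emph{reading} of $\eta$.

We make $\Phi$ monotone by adding a linear term, and we compensate for that
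term in the matrix. Since $\gamma\beta<1/2$, the matrix
\[
 W=\gamma B(I+\gamma B)^{-1}
\]
is well defined. It is symmetric, rational and independent of $L$. Consider
the recursion
\begin{equation}\label{rec}
 \xi(0)=0,\qquad \eta(t)=W\xi(t),\qquad
 \xi(t+1)=\bigl\lfloor\Phi(\eta(t))/\gamma+\eta(t)\bigr\rfloor ,
\end{equation}
where we round each coordinate. By Lemma~\ref{reader}, it has the form
required in Lemma~\ref{realize}.

\subsection{Almost Quadratic Time}

Let $\tilde s(0)=0$, and let $\tilde s(t+1)$ be the reading of $\eta(t)$.
Define the error
\[
 e(t)=\eta(t)-B\pk{\tilde s(t)} .
\]
The compensation in $W$ is not exact while the populations move, so levels
far below the head may be corrupted. We show that (\ref{reset}) clears them
before the head arrives.

\begin{lemma}\label{shadow}
For $0\le t\le T$, we have $\tilde s_\ell(t)=s_\ell(t)$ for all
$\ell\ge j(t)-4$, and $|e(t)|\le\kappa\rho^{\,j(t)-5}/4$.
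\end{lemma}

\begin{proof}
Both claims hold at $t=0$. Assume them at some $t<T$. Write $j=j(t)$ and
$\tilde f=f(\tilde s(t))$. By (\ref{packed}),
$\eta(t)=\pk{\tilde f}+e(t)$.

For $\ell\ge j-3$, the field $\tilde f_\ell$ involves only correct levels.
It therefore equals $f_\ell(s(t))$, and its entries lie in $\Lambda$. For
$\ell\in\{j-4,j-5\}$, we have $\tilde s_{\ell+1}(t)=s_{\ell+1}(t)=0$. For
these two levels, (\ref{reset}) gives
$\tilde f_{\ell,i}\le\theta_{\ell,i}-1/4$ and $s_\ell(t+1)=0$.

Fix a coordinate $(c,i)$. For every $\ell\ge j-5$ with
$\ell\equiv c\pmod r$, (\ref{rlarge}) gives
\begin{equation}\label{tail}
 \Bigl|\sum_{\ell'<\ell,\ \ell'\equiv c}\rho^{\ell'}\tilde f_{\ell',i}
 +e_{c,i}(t)\Bigr|
 \le2\rho^{2+\ell-r}+\kappa\rho^{j-5}/4<\kappa\rho^\ell/2 .
\end{equation}
We now follow the evaluation of $\Phi$ from the top level down. As long as
$\ell\ge j-3$, (\ref{tail}) places the argument in the interval of index
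$a=\tilde f_{\ell,i}$. By Lemma~\ref{reader}, we record
$s_{\ell,i}(t+1)$, subtract $\rho^\ell\tilde f_{\ell,i}$, and continue. If
the first level reached below $j-3$ is $j-4$ or $j-5$, then the argument of
$\psi_{\ell,i}$ there is less than
$\theta_{\ell,i}-1/4+\kappa/2\le\theta_{\ell,i}-\kappa/2$. We record $0$,
which is again correct. Thus $\tilde s_\ell(t+1)=s_\ell(t+1)$ for all
$\ell\ge j-5$. Since $j(t+1)\ge j-1$, the first claim follows.

For the error, let $\alpha$ be the vector of fractional parts discarded in
(\ref{rec}). Then
\[
 (I+\gamma B)\eta(t+1)=\gamma B\xi(t+1)
 =B\pk{\tilde s(t+1)}+\gamma B(\eta(t)-\alpha),
\]
and so
\[
 e(t+1)=\gamma B\Bigl(e(t)-e(t+1)
 +B\pk{\tilde s(t)-\tilde s(t+1)}-\alpha\Bigr).
\]
The arrays $\tilde s(t)$ and $\tilde s(t+1)$ agree above level $j$, since
both are correct there. Hence
$|\pk{\tilde s(t)-\tilde s(t+1)}|\le2\rho^j$. Using $\gamma\beta<1/2$, we
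get
\[
 |e(t+1)|\le2\gamma\beta\bigl(|e(t)|+2\beta\rho^j+1\bigr)
 \le8\gamma\beta^2\rho^j=\kappa\rho^{j-6}/4 .
\]
This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We may assume that $\varepsilon<1$. Choose $g$ so large that
$C=\rho^2/36\ge\rho^{2-\varepsilon/2}$. Let $H$ be the graph that
Lemma~\ref{realize} assigns to $W$. It depends only on $\varepsilon$.

Every array $s$ has $|\pk{s}|\le2\rho^L$. By Lemma~\ref{shadow},
$|\eta(t)|\le(2\beta+1)\rho^L$ for $t\le T$. So $|\xi(t)|\le K\rho^L$ for
$t\le T$, where $K=2/\gamma+2\beta+2$ is an integer independent of $L$.
Given a large $N$, let $L$ be the largest integer with $2K\rho^L\le N$.
Lemma~\ref{realize} yields a trajectory $x_t$ on $H[N]$ that encodes
$\xi(t)$ up to time $T$.

By Lemma~\ref{shadow}, $\tilde s_{L,m}(T)=1$ and $\tilde s_{L,m}(T-2)=0$.
The readings of $\eta(T-1)$ and $\eta(T-3)$ therefore differ. It follows
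that $\xi(T-1)\ne\xi(T-3)$, and so $x_{T-1}\ne x_{T-3}$. Hence
\[
 \delta(H[N])\ge T-2\ge C^L\ge\rho^{(2-\varepsilon/2)L}
 \ge\Bigl(\frac{N}{2K\rho}\Bigr)^{2-\varepsilon/2}.
\]
For large $N$, this exceeds $n^{2-\varepsilon}$.
\end{proof}

\section{Conclusion}

We replaced the quadratic bound on convergence time by $2n+1+D(G)$. Beyond
a linear term, only edges between communities and uneven mixing inside
them can prolong the dynamics. We also showed that a bounded number of
densely linked classes can sustain a transient of length
$n^{2-\varepsilon}$.

Several questions remain. In Section 4, the bound need not be attained by a
given graph, and we do not know the true order of $\delta(G)$ for a random
graph. In Section 5, the graph $H$ is very large and depends on
$\varepsilon$. We have not shown that a single $H$ gives
$\delta(H[N])=\Omega(N^2)$. It would be interesting to decide this, and to
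characterize the graphs $H$ whose blow-ups converge in linear time.

\end{document}
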